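# Scoring Every Sampling Tree from One Evaluation: Polynomially Many Adaptive Attempts Suffice, Fixed Ones Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

One bank of independent attempts gives pass@k at every budget up to its size. Once attempts share prefixes, a budget no longer specifies a procedure: $k$ attempts of $d$ steps form a *sampling tree*, and each of exponentially many tree shapes has its own success probability. We ask whether one evaluation can still report all of them, and show that the answer depends on adaptivity. An evaluation that can resume from stored prefixes, and chooses where to resume from the pass/fail outcomes so far, estimates the success probability of every tree with at most $k$ leaves to within $\varepsilon$ from $\mathrm{poly}(k,d,1/\varepsilon)$ attempts. Nothing is assumed about the model. A bank whose shape is fixed in advance cannot do this, even at constant error. It needs $k^{\Omega(\log\log k)}$ attempts when $d=k$, and at each constant depth its optimal size, for accuracy on each tree separately, is $\Theta(k(\log k)^{d-1})$. The results concern trees whose shape does not react to the generated text. The upper bound counts attempts, not computation, and its exponents are large.

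## 1 Introduction

Suppose a team has a budget of 64 solutions per question. It could draw eight plans and complete each eight times, or branch in two at six points, or keep one trunk and fork from it repeatedly. The choice affects the chance that some solution passes (Yu et al., 2026). Running each candidate separately is hopeless, because the number of candidates is exponential in the budget. With independent attempts there is no such problem, since the estimator of Chen et al. (2021) scores every budget from one bank. Is there a counterpart when attempts share state?

Anonymous (2027) studies one layer of shared state. That paper separates the success probability of a run, $\mathrm{succ@}k$, from that of $k$ fresh attempts, $\mathrm{pass@}k^{\mathrm{iid}}$, and shows that over a rich class of models an unbiased estimate of the second needs $k$ complete runs. These two quantities belong to two particular trees. The general question is what must be run to learn the success probabilities of all trees.

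The obvious answer is a bank that contains a copy of every candidate. The standard such bank has $k^{\Omega(\log k)}$ attempts when $d=k$. We show that no fixed bank, with any estimator, brings this down to a polynomial, and that an adaptive evaluation does. It identifies short lists of *probe trees* whose outcomes, from a typical prefix, predict how other trees would do from that prefix.

**Contributions.**

- **The table of success probabilities has few degrees of freedom** (§3). At most $k^2/(4\eta^2)$ trees can have their success probabilities set independently with margin $\eta$, whatever the depth (Theorem 3.3).
- **A fixed bank cannot be polynomial** (§4). At constant error and $d=k$ it needs $k^{\Omega(\log\log k)}$ attempts, and a polynomial evaluation needs $\Omega(\log\log k)$ adaptive batches. At constant depth the fixed-bank bound is tight up to a constant (Theorem 4.1, Corollary 4.2).
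- **An adaptive evaluation can** (§5). With $\mathrm{poly}(k,d,1/\varepsilon)$ attempts it is accurate for all trees at once, for every model (Theorem 5.1). The result extends to benchmark averages, and to the accuracy of the answer selected by a scorer with polynomially many score values (Corollary 5.4).

## 2 Related work

**Estimating pass@k.** Singh and Singh (2026) characterise what a fixed number of rollouts per task identifies, and arXiv:2612.08876 studies the minimax risk of extrapolating in the budget. Sequential designs for pass@k curves and for two-stage means appear in arXiv:2612.50708 and arXiv:2612.33988. Hariri et al. (2026) stress that a bank produced by search is not an independent sample. These works estimate a number or a curve. Pemantle and Peres (1994) study our success probabilities and ask when one tree beats another for every model. What is new here is the cost of estimating all of them together. We know of no earlier polynomial upper bound, or super-polynomial lower bound, for that problem.

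**Reusable trees and nested expectations.** Kearns et al. (1999) evaluate many policies from one set of trajectory trees, at a cost exponential in the horizon. Trees that contain all small trees are the universal trees of the parity-game literature, which have quasi-polynomial size (Jurdziński and Lazić, 2017; Czerwiński et al., 2019). For the different problem of nested fixpoints, arXiv:2612.42286 reports a polynomial query bound. Work on nested Monte Carlo estimates one prescribed nested expectation (Rainforth et al., 2018; Syed and Wang, 2023). Here a single prescribed tree is easy, and the difficulty is their number.

**Inherited tools.** Peeling a compositional class by Gaussian comparison follows Bartlett and Mendelson (2002) and Maurer (2016). Repeatedly giving an online learner a query that it answers badly is the idea behind private multiplicative weights (Hardt and Rothblum, 2010) and shadow tomography (Aaronson, 2018). Describing a hidden state by the outcomes of tests goes back to Angluin (1987) and Littman et al. (2001). Our step is to find the badly answered tree without running the candidates, at a cost that does not compound with nesting. The hard models of §4 are quantitative relatives of processes that agree to a given rank (Hoover and Keisler, 1984). Lemma A.4 is a weighted form of the signature count of Pach et al. (2012).

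## 3 One quantity for each tree

### 3.1 Models, trees and evaluations

**Definition 3.1** (Model and sampling tree)**.** A *model* of depth $d$ is a Markov chain $Z_0,\dots,Z_d$ on arbitrary standard Borel spaces, with $Z_0$ fixed, together with an outcome $X\in\{0,1\}$ that is a function of $Z_d$. A *$t$-tree* $S$ is a finite rooted tree with its root at level $t$ and all leaves at level $d$; $|S|$ is its number of leaves. To *run* $S$ from a state $z$, give the root state $z$ and let every other vertex draw its state independently from the transition kernel at its parent's state. Put

$$f_S(z):=\mathbb P(\text{every leaf of }S\text{ has }X=0\mid\text{root state }z).$$

A *sampling tree* is a $0$-tree, and $\mathrm{succ}(S):=1-f_S(Z_0)$.

The state may be the whole text so far, so the Markov property is no restriction. At $d=2$, one level-1 vertex with $k$ children gives $\mathrm{succ@}k$, and $k$ disjoint paths give $\mathrm{pass@}k^{\mathrm{iid}}$.

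**Definition 3.2** (Evaluation)**.** An *evaluation* grows a tree, its *bank*, from the root. In one *attempt* it picks a vertex of the bank at a level less than $d$, attaches a fresh path down to level $d$, and observes the outcome. After at most $N$ attempts it outputs an estimate $\widehat{\mathrm{succ}}(S)$ for every sampling tree with $|S|\le k$. It may be randomised.

It uses $\rho$ *batches* if its attempts fall into $\rho$ groups, each chosen before any outcome of that group is seen. It is *fixed* if $\rho=1$. It is *pointwise $\varepsilon$-accurate* if, for every model and every such $S$, the error $|\widehat{\mathrm{succ}}(S)-\mathrm{succ}(S)|$ is at most $\varepsilon$ with probability at least $2/3$.

Our lower bounds assume only pointwise accuracy. The adaptive upper bound holds for all trees simultaneously.

### 3.2 The table has few degrees of freedom

Call $S\mapsto f_S(z)$ the *profile* of $z$. Let $\mathcal F_t$ be the set of profiles of all level-$t$ states of all models. Trees $S_1,\dots,S_m$ are *$\eta$-shattered* if there are numbers $r_i$ such that, for every sign vector $s\in\{\pm1\}^m$, some $f\in\mathcal F_t$ has $s_i(f(S_i)-r_i)\ge\eta$ for all $i$.

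**Theorem 3.3** (Depth-free dimension)**.** *An $\eta$-shattered family of $t$-trees with at most $k$ leaves each has at most $k^2/(4\eta^2)$ members. Consequently, for $0<\delta<1$ there is a finite set $\mathcal N_t$ of $[0,1]$-valued functions with*

$$\ln|\mathcal N_t|\le C\,\frac{k^2}{\delta^2}\Big(k\ln(d+1)+\ln\frac2\delta\Big)^2 \tag{1}$$

*such that every profile is within $\delta$ of one member of $\mathcal N_t$ on all these trees. The constant $C$ is absolute.*

A profile is built by alternately averaging over the next state and multiplying over children. Averaging does not increase Gaussian complexity. Neither does multiplying, once each tree is weighted by $|S|^{-1/2}$. No constant is lost at any level, so the depth drops out.

Thus the table has a short approximate description. Finding that description is another matter.

## 4 How large a fixed bank must be

**Theorem 4.1** (Fixed banks and few batches)**.** *Let $\varepsilon<0.4$, let $1\le h\le d-1$ satisfy $360^{2^h}\le k$, and put $\ell:=\lfloor\log_2(k/360^{2^h})\rfloor$. Consider a pointwise $\varepsilon$-accurate evaluation with at most $N$ attempts.*

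*(a) If it is fixed, then*

$$N\ \ge\ \frac{2^\ell}{3\cdot4^h}\binom{d-1}{h}\binom{\ell+h}{h}.$$

*(b) If it uses $\rho\le h$ batches, then*

$$N\ \ge\ \frac1{3\rho}\Big(\frac14\Big\lfloor\frac{d-1}{h}\Big\rfloor\Big)^{\lfloor h/\rho\rfloor}.$$

In the hard models the outcome is a coin, tossed either just before or just after a certain level. Only two attempts that fork at exactly that level can tell which. The choice between before and after is itself a coin, tossed just before or just after an earlier level, and so on $h$ times. The top choice is invisible unless the bank contains a binary tree that forks at all $h$ levels. Yet it moves the success probability of one $k$-leaf tree from at most $0.1$ to at least $0.9$.

**Corollary 4.2** (Two regimes)**.** *Fix $0<\varepsilon<0.4$, require pointwise $\varepsilon$-accuracy, and let $k\to\infty$.*

*(a) For constant $d\ge2$, the smallest fixed bank has $\Theta(k(\log k)^{d-1})$ attempts, with constants depending on $d$ and $\varepsilon$.*

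*(b) For $d=k$, a fixed bank needs $k^{(1-o(1))\log_2\log k}$ attempts, and an evaluation with $k^{O(1)}$ attempts needs $\Omega(\log\log k)$ batches.*

*Remark* 4.3 (Reading the text does not help). These bounds remain valid for evaluations that also see every generated token and its probability (Appendix A.2).

## 5 What to run instead

**Theorem 5.1** (Polynomial adaptive evaluation)**.** *Let $k\ge2$, $d\ge1$ and $0<\varepsilon,\beta<1$. There is an evaluation with $\widetilde O(d^2k^{34}\varepsilon^{-12})$ attempts such that, for every model, with probability at least $1-\beta$,*

$$|\widehat{\mathrm{succ}}(S)-\mathrm{succ}(S)|\le\varepsilon\quad\text{for all sampling trees with }|S|\le k.$$

*It observes only pass/fail outcomes. Here $\widetilde O$ hides a polynomial in $\log(kd/(\varepsilon\beta))$.*

On this event, maximising the estimate over any family of such trees, for example those within a token budget, gives a tree within $2\varepsilon$ of the best in the family.

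Throughout this section $\delta:=\varepsilon/(13k^2)$, the sets $\mathcal N_t$ come from Theorem 3.3, and $H:=1+\max_t\ln|\mathcal N_t|$. None of these depends on the model.

### 5.1 A short list of probes predicts a profile

Let $L=(S_1,\dots,S_m)$ be a list of $t$-trees with at most $k$ leaves. To take a *reading* at a level-$t$ vertex, run a fresh copy of each $S_i$ from it. Let $Y_i$ indicate that all leaves of that copy fail, and return the function

$$F_L(S):=\frac{\sum_{g\in\mathcal N_t}w(g)\,g(S)}{\sum_{g\in\mathcal N_t}w(g)},\qquad w(g):=\exp\Big(-\frac12\sum_{i=1}^m\big(g(S_i)-Y_i\big)^2\Big). \tag{2}$$

A reading costs at most $mk$ attempts and makes a prediction for every tree. Define its error by

$$\mathrm{err}_L(S):=\mathbb E\,|F_L(S)-f_S(Z_t)|,$$

where the vertex is the level-$t$ vertex of a fresh run. For a given model this is a deterministic function of $L$ and $S$.

**Lemma 5.2** (A list can be corrected only a few times)**.** *If $\mathrm{err}_{(S_1,\dots,S_{i-1})}(S_i)>2\delta$ for every $i\le m$, then $m<H/\delta^2$.*

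So it suffices to keep appending a tree on which the current list errs. The task is to find one without running them all.

### 5.2 Probes for small trees audit trees twice as large

The *heavy path* of $S$ starts at the root and always moves to a child with the most leaves. If $v$ is on this path and its child $c$ is not, then $v$, $c$ and the descendants of $c$ form a *side branch* $B$, rooted at the level $t(B)$ of $v$. Each side branch has $|B|\le|S|/2$, and $\sum_B|B|=|S|-1$. Given the states on the heavy path, the side branches are independent. Hence

$$f_S(z)=\mathbb E\Big[(1-X)\prod_B f_B(Z_{t(B)})\ \Big|\ Z_t=z\Big]. \tag{3}$$

Suppose we have a list at every level. To form a *path estimate* at a level-$t$ vertex, make one fresh attempt from it, with outcome $X$. Take a reading $F_s$ at each of that path's vertices, $s=t,\dots,d-1$, and set

$$W(S):=(1-X)\prod_B F_{t(B)}(B). \tag{4}$$

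One path estimate serves all trees $S$, because the attempts made do not depend on $S$.

**Lemma 5.3** (Path estimates)**.** *Suppose the lists have error at most $e|B|$ on every side branch $B$ of $S$. Let $G$ be the average of $r$ path estimates formed at the level-$t$ vertex of a fresh run. Then*

$$\mathbb E\,|G(S)-f_S(Z_t)|\le e|S|+\frac1{2\sqrt r}.$$

*For $t=0$ we also have $|\mathbb E\,W(S)-f_S(Z_0)|\le e|S|$.*

Nesting path estimates inside path estimates would multiply the cost at each doubling of the tree size. We use them only to *choose* probes. A chosen probe is run directly, so a reading costs the same at every stage. The price is a factor of two in the error per leaf at each stage, and there are only $\lceil\log_2k\rceil$ stages.

### 5.3 The evaluation

Put $J:=\lceil\log_2k\rceil$ and $e_j:=6\delta(2^{j+1}-1)$ for $j\ge-1$, and let

$$M:=\lceil H/\delta^2\rceil,\qquad r:=\lceil\delta^{-2}\rceil,\qquad A:=\Big\lceil\frac1{2\delta^2}\ln\frac{2(d+1)^k(JdM+1)}\beta\Big\rceil .$$

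> **Protocol: one evaluation for all trees.**
>
> 1. **Build lists in stages.** For $j=0,\dots,J-1$ in order, and each $t=0,\dots,d-1$, start with an empty list $L_{j,t}$ and repeat steps 2 and 3.
> 2. **Audit.** Start $A$ fresh runs. At the level-$t$ vertex of each, take a reading $F$ with the current list, and form the average $G$ of $r$ path estimates that use the stage-$(j-1)$ lists. For every $t$-tree with $|S|\le2^j$, let $\widehat a(S)$ be the mean of $|F(S)-G(S)|$ over the $A$ runs.
> 3. **Append or stop.** If some such $S$ has $\widehat a(S)>e_{j-1}|S|+4\delta$, append one such $S$ to the list, and abort if its length reaches $M$. Otherwise the list is final.
> 4. **Report.** Form $A$ path estimates at the root with the stage-$(J-1)$ lists. Output one minus their average.

At stage $0$ the trees are paths and have no side branches, so path estimates take no readings. Appendix A.3 shows that, with probability at least $1-\beta$, every final list satisfies

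$$\mathrm{err}_{L_{j,t}}(S)\le e_j|S|\qquad\text{whenever }|S|\le2^j. \tag{5}$$

**Corollary 5.4** (Benchmarks and selected answers)**.**

*(a) Theorem 5.1 holds for success probabilities averaged over any distribution of questions that can be sampled. The total number of attempts does not depend on the number of questions.*

*(b) Suppose each attempt also shows a score in $\{1,\dots,V\}$, and a tree returns its highest-scoring leaf, with ties broken by a fixed order. Then $\mathrm{poly}(k,d,V,1/\varepsilon,\log(1/\beta))$ attempts suffice to estimate the probability that the returned leaf passes to within $\varepsilon$, for all trees with $|S|\le k$ at once, with probability at least $1-\beta$.*

## 6 Limitations

*Cost.* Theorem 5.1 decides whether polynomially many attempts suffice; it is not a practical recipe. The exponents are not optimised, and the protocol searches over exponentially many trees and net points. We make no claim about running time. The evaluation must be able to resume from stored states.

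*Lower bounds.* They are worst-case and asymptotic, with large constants. We do not determine the optimal size of a fixed bank at growing depth, or the optimal number of batches.

*Searches that steer.* Procedures that choose where to branch by inspecting the text are not covered, and no polynomial bound holds for that class. Let each step emit a visible fair bit. A search that redraws each step until it matches a string $x\in\{0,1\}^d$ reaches $x$ within $20d$ draws with probability at least $0.9$, by Markov's inequality. Let the verifier accept either one unknown string or none. Since $N$ attempts test at most $N$ strings, scoring all these searches pointwise to error below $0.4$ requires $N\ge2^d/3$.

## 7 Conclusion

One evaluation can score every way of sharing prefixes among $k$ attempts, at a polynomial cost in attempts and with no assumption on the model. To do so it must let early outcomes decide which trees are run next. A bank laid out in advance pays a factor of order $\log k$ for each level of sharing at constant depth, and has super-polynomial size when the depth is as large as the budget.

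## References

S. Aaronson. Shadow tomography of quantum states. *STOC*, 2018.

N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44(4), 1997.

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75(2), 1987.

Anonymous. What pass@k measures when attempts share state: count runs, not attempts. Under review at ICLR, 2027.

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3, 2002.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

M. Chen et al. Evaluating large language models trained on code. arXiv:2107.03374, 2021.

W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić and P. Parys. Universal trees grow inside separating automata. *SODA*, 2019.

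M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

M. Hariri et al. Test-time scaling in reasoning LLMs: inference regimes, evaluation, and reproducibility. arXiv:2608.04001, 2026.

D. Hoover and H. J. Keisler. Adapted probability distributions. *Trans. AMS* 286, 1984.

M. Jurdziński and R. Lazić. Succinct progress measures for solving parity games. *LICS*, 2017.

M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

M. Littman, R. Sutton and S. Singh. Predictive representations of state. *NeurIPS*, 2001.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

J. Pach, J. Solymosi and G. Tardos. Remarks on a Ramsey theory for trees. *Combinatorica* 32, 2012.

R. Pemantle and Y. Peres. Domination between trees and application to an explosion problem. *Ann. Probab.* 22, 1994.

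T. Rainforth, R. Cornish, H. Yang, A. Warrington and F. Wood. On nesting Monte Carlo estimators. *ICML*, 2018.

P. Singh and P. Singh. What fixed-rollout pass@k evaluations can identify. arXiv:2609.09245, 2026.

Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Yu, S. Jang and H. Yu. Difficulty-adaptive tree-structured policy optimization for expanding reasoning coverage in RLVR. arXiv:2609.08650, 2026.

arXiv:2612.08876. Statistical limits and adaptive estimation of pass@N.

arXiv:2612.33988. Rollout reuse and allocation in two-stage LLM agent evaluation.

arXiv:2612.42286. Polynomially many queries suffice for black-box nested fixpoint evaluation.

arXiv:2612.50708. Beyond first-success stopping: unbiased estimation of pass@k curves.

## A Proofs

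We use two published results besides Hoeffding's inequality.

**Sudakov–Fernique** (Vershynin, 2018, §7.2). Let $(U_g)$ and $(V_g)$ be centred Gaussian processes with $\mathbb E(U_g-U_{g'})^2\le\mathbb E(V_g-V_{g'})^2$ for all $g,g'$. Then $\mathbb E\sup_gU_g\le\mathbb E\sup_gV_g$.

**Covering by shattering** (Alon et al., 1997; Anthony and Bartlett, 1999, Thm. 12.8). Let a class of $[0,1]$-valued functions on $n$ points $(\delta/4)$-shatter no set of more than $D$ points, where $0<\delta<1$. Then it has a $\delta$-cover in the supremum norm whose logarithmic size is at most $C(1+D)\ln^2(2n/\delta)$, with $C$ absolute.

We also use repeatedly that $|\prod_i x_i-\prod_i y_i|\le\sum_i|x_i-y_i|$ for $x_i,y_i\in[0,1]$.

### A.1 Proofs for Section 3

**Lemma A.1.** *For any $t$-trees $S_1,\dots,S_m$, repetitions allowed, and independent standard Gaussians $\gamma_i$,*

$$\mathbb E\sup_{f\in\mathcal F_t}\sum_{i=1}^m\gamma_i\frac{f(S_i)}{\sqrt{|S_i|}}\ \le\ \sqrt{\frac1{2\pi}\sum_{i=1}^m|S_i|}.$$

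*Proof.* We use downward induction on $t$. At $t=d$ each $S_i$ is a single vertex, and $f(S_i)=1-X$ does not depend on $i$. The left side is $\mathbb E(\sum_i\gamma_i)_+=\sqrt{m/(2\pi)}$.

For $t<d$, let $S_{ic}$ be the $(t+1)$-trees rooted at the children $c$ of the root of $S_i$, so that $\sum_c|S_{ic}|=|S_i|$. For a level-$t$ state $z$ of any model, put $g(S'):=\mathbb E[f_{S'}(Z_{t+1})\mid Z_t=z]$. Then $f_{S_i}(z)=\prod_cg(S_{ic})$. Index two Gaussian processes by all such $g$:

$$U_g:=\sum_i\gamma_i\frac{\prod_cg(S_{ic})}{\sqrt{|S_i|}},\qquad V_g:=\sum_{i,c}\gamma_{ic}\frac{g(S_{ic})}{\sqrt{|S_{ic}|}},$$

where the $\gamma_{ic}$ are independent standard Gaussians. For two indices $g,g'$ write $\Delta_{ic}:=|g(S_{ic})-g'(S_{ic})|$. The product inequality and Cauchy–Schwarz give

$$\mathbb E(U_g-U_{g'})^2\le\sum_i\frac{(\sum_c\Delta_{ic})^2}{\sum_c|S_{ic}|}\le\sum_{i,c}\frac{\Delta_{ic}^2}{|S_{ic}|}=\mathbb E(V_g-V_{g'})^2 .$$

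Hence $\mathbb E\sup U_g\le\mathbb E\sup V_g$. Now $V_g$ is linear in $g$, and $g$ is an average of members of $\mathcal F_{t+1}$. So $\sup_gV_g\le\sup_{f\in\mathcal F_{t+1}}V_f$. Apply the induction hypothesis to the trees $S_{ic}$, which have the same total number of leaves. □

*Proof of Theorem 3.3.* Let $S_1,\dots,S_m$ be $\eta$-shattered with levels $r_i$. Replacing $f(S_i)$ by $f(S_i)-r_i$ does not change the expectation in Lemma A.1. Choosing $f$ to match the signs of the $\gamma_i$ gives

$$\frac{m\eta}{\sqrt k}\sqrt{\frac2\pi}\le\sqrt{\frac{mk}{2\pi}},$$

so $m\le k^2/(4\eta^2)$.

A $t$-tree with $s$ leaves, listed in depth-first order, is determined by the levels at which consecutive leaves separate. There are therefore at most $\sum_{s\le k}d^{s-1}\le(d+1)^k$ trees with at most $k$ leaves. The covering theorem with $D=4k^2/\delta^2$ gives (1). Clipping the cover to $[0,1]$ does not increase distances to profiles. □

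### A.2 Proofs for Section 4

**The hard models.** Step $t$ is the transition that creates a level-$t$ state. A *signature* $\sigma$ consists of levels $d-1\ge t_1>\dots>t_h\ge1$ and rates $p_1,\dots,p_h\in\{1,\frac12,\frac14,\dots\}$. Write $|\sigma|:=h$, $p(\sigma):=\prod_jp_j$ and $t_0:=d$. Put

$$\alpha_j:=6\cdot360^{-2^{h-j}},\qquad\text{so that }\alpha_h=\tfrac1{60}\text{ and }\alpha_{j-1}=\alpha_j^2/6 .$$

Given $\sigma$, a further rate $q\in\{1,\frac12,\dots\}$ and a bit $\xi$, define a model as follows.

- Set $\xi_h:=\xi$. For $j=h,\dots,1$, draw $\xi_{j-1}\sim\mathrm{Bern}(\alpha_j)$ at step $t_j+\xi_j$.
- Independently, the attempt is *killed* at step $1$ with probability $1-q$, and at step $t_j+1$ with probability $1-p_j$.
- The attempt passes if it is never killed and $\xi_0=1$.

The state records the bits drawn so far and whether the attempt is still *live*. For $j<h$ the bit $\xi_j$ is drawn by step $t_{j+1}+1\le t_j$, so it is available when needed. Draws that fall in the same step are made in order.

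Let $S_\sigma$ be the tree whose root has $3/q$ children, whose level-$t_j$ vertices have $3/(\alpha_jp_j)$ children for $j\ge1$, and whose other internal vertices have one child. These numbers are integers, and

$$|S_\sigma|=\frac{3\cdot2^{-h}\cdot360^{2^h-1}}{q\,p(\sigma)}\le\frac{360^{2^h}}{q\,p(\sigma)}. \tag{6}$$

**Lemma A.2** (The gap)**.** *$\mathrm{succ}(S_\sigma)\ge0.9$ if $\xi=1$, and $\mathrm{succ}(S_\sigma)\le0.1$ if $\xi=0$.*

*Proof.* Let $u_j(b)$ be the probability that some leaf below a level-$t_j$ vertex passes, given that the vertex is live and has $\xi_j=b$. Then $u_0(b)=b$.

If $\xi_j=1$, the children draw $\xi_{j-1}$ independently, so

$$1-u_j(1)\le\big(1-p_j\alpha_ju_{j-1}(1)\big)^{3/(\alpha_jp_j)}\le e^{-3u_{j-1}(1)} .$$

Since $e^{-2.7}<0.1$, induction gives $u_j(1)\ge0.9$.

If $\xi_j=0$, the children share one draw, so $u_j(0)\le\alpha_j+(3/\alpha_j)\,u_{j-1}(0)$. Since $6\alpha_{j-1}=\alpha_j^2$, induction gives $u_j(0)\le2\alpha_j$.

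At the root, the success probability is at least $1-(1-0.9q)^{3/q}\ge0.9$ if $\xi=1$. It is at most $3\cdot2\alpha_h=0.1$ if $\xi=0$. □

Now fix a bank $T$ and the set of its live vertices. Define *rich* vertices from the leaves up. Dead vertices are not rich, and live leaves are rich. A live internal vertex is rich if it has at least two rich children when its level is one of $t_1,\dots,t_h$, and at least one rich child otherwise.

**Lemma A.3** (Only rich vertices carry information)**.** *Condition on the set of live vertices. If a level-$t_j$ vertex $v$ is not rich, then the law of the outcomes below $v$, given $\xi_j(v)$, is the same for both values of $\xi_j(v)$. If the root is not rich, the law of all outcomes does not depend on $\xi$.*

*Proof.* Given the bits $\xi_j$ of the level-$t_j$ vertices, the blocks of outcomes below these vertices are independent. The law of each block depends on the earlier bits only through its own $\xi_j$.

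We use induction on $j$. All outcomes below a dead vertex are $0$, which settles dead vertices and the case $j=0$. Let $j\ge1$ and let $v$ be live but not rich. It has at most one rich child.

A child that is not rich has no rich descendant at level $t_{j-1}$, counting itself if it is at that level. By induction, the law of its block does not depend on its bit $\xi_{j-1}$. Given the children's bits $\xi_{j-1}$, their blocks are independent. So the law of the outcomes below $v$ depends on these bits only through the marginal law of the rich child's bit, if there is such a child. That marginal is $\mathrm{Bern}(\alpha_j)$ whether or not the draw is shared.

Finally, if the root is not rich, then no level-$t_h$ vertex is. □

For a vertex $v$ at level $s\ge1$ and a signature $\sigma$ with all levels at least $s$, possibly empty, let $I_v(\sigma)$ be the probability that $v$ is rich given that it is live.

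**Lemma A.4** (A bank is rich for few signatures)**.** *Summing over all such signatures,*

$$\sum_\sigma\frac{I_v(\sigma)}{4^{|\sigma|}\,p(\sigma)}\ \le\ \text{the number of leaves below }v .$$

*Proof.* First, for every integer $y\ge0$,

$$\mathbf 1\{y\ge1\}+\sum_{p\in\{1,1/2,\dots\}}\frac{\mathbb P(\mathrm{Bin}(y,p)\ge2)}{4p}\le y. \tag{7}$$

This is clear for $y\le1$. For $y\ge2$ put $x:=y-1$. The probability is at most $\min\{1,p^2\binom y2\}\le\min\{1,p^2x^2\}$. Both $\sum_{p\le1/x}px^2$ and $\sum_{p>1/x}1/p$ are at most $2x$, which proves (7).

The lemma holds at a leaf, where only the empty signature occurs. For an internal $v$, fix a signature $\sigma'$ with levels at least $s+1$. Let $Y$ be the number of children of $v$ that would be rich if they survived step $s+1$, so that $\mathbb EY=\sum_cI_c(\sigma')$.

We have $I_v(\sigma')=\mathbb P(Y\ge1)$. Adding level $s$ with rate $p$ to $\sigma'$ gives a signature with $I_v=\mathbb P(\mathrm{Bin}(Y,p)\ge2)$. By (7), $\sigma'$ and these extensions together contribute at most $\sum_cI_c(\sigma')/(4^{|\sigma'|}p(\sigma'))$. Sum over $\sigma'$ and apply induction to the children. □

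*Proof of Theorem 4.1.* Suppose $|S_\sigma|\le k$. By Lemma A.2, comparing $\widehat{\mathrm{succ}}(S_\sigma)$ with $1/2$ identifies $\xi$ with probability at least $2/3$. So the total variation distance $\mathrm{TV}(\sigma)$ between the evaluation's records under $\xi=0$ and $\xi=1$ is at least $1/3$.

(a) Let $\Sigma$ be the set of signatures with $|\sigma|=h$ and $p(\sigma)\ge2^{-\ell}$. It has $\binom{d-1}h\binom{\ell+h}h$ members. For each of them take $q:=2^{-\ell}/p(\sigma)$, so that $|S_\sigma|\le k$ by (6). For a deterministic bank, Lemma A.3 gives

$$\mathrm{TV}(\sigma)\le\mathbb P(\text{the root is rich})\le\frac{2^{-\ell}}{p(\sigma)}\sum_{v\text{ at level }1}I_v(\sigma).$$

By Lemma A.4, $\sum_{\sigma\in\Sigma}\mathrm{TV}(\sigma)\le2^{-\ell}4^hN$. Averaging gives the same bound for a random fixed bank. The sum is at least $|\Sigma|/3$, which proves (a).

(b) Put $s:=\lfloor h/\rho\rfloor$ and $g:=\lfloor(d-1)/h\rfloor$. Use the construction with $\rho s$ levels and all rates, including $q$, equal to $1$. Then $|S_\sigma|\le k$. Draw the levels $t_j$ independently and uniformly from disjoint, suitably ordered blocks of $g$ levels each.

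Let $\Lambda_i:=\{t_j:(i-1)s<j\le is\}$, and let $T_i$ be the bank after batch $i$. Let $E_i$ be the event that the root of $T_i$ is rich for the signature with levels $\Lambda_i$ alone and unit rates. Put $E_0:=\emptyset$.

Fix the evaluation's own randomness. The probability of a record of the first $i$ batches equals the probability that its bank, run as a fixed tree, shows the recorded outcomes. To see this, draw all states in advance on an infinitely branching tree.

Outside $E_i$, the root of $T_i$ is also not rich for the larger set $\Lambda_1\cup\dots\cup\Lambda_i$. Hence no vertex at level $t_{is}$ is rich. By Lemma A.3, the probability of each such record depends only on $\Lambda_1,\dots,\Lambda_i$, and not on $\xi$ or the remaining levels.

This record determines $T_{i+1}$. By Lemma A.4, the root of $T_{i+1}$ is rich for at most $4^sN$ of the $g^s$ equally likely values of $\Lambda_{i+1}$. Therefore $\mathbb P(E_{i+1}\setminus E_i)\le N(4/g)^s$, and $\mathbb P(E_\rho)\le\rho N(4/g)^s$.

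Complete records outside $E_\rho$ have equal probabilities under $\xi=0$ and $\xi=1$. So $1/3\le\mathbb E\,\mathrm{TV}(\sigma)\le\rho N(4/g)^s$, which proves (b). □

*Proof of Corollary 4.2.* (a) The lower bound is Theorem 4.1(a) with $h=d-1$.

For the upper bound we use a standard universal tree. Let $U$ be the tree of sequences $(i_1,\dots,i_t)$ of positive integers with $t\le d$ and product at most $k$. Summing over the first $d-1$ coordinates shows that it has at most $k(1+\ln k)^{d-1}$ leaves.

In a tree with $|S|\le k$, order the children of each vertex by decreasing number of leaves. The $i$th child has at most a fraction $1/i$ of its parent's leaves. So the address of every vertex has product at most $k$, and $S$ embeds in $U$. Run $\lceil\varepsilon^{-2}\rceil$ independent copies of $U$ and average the success indicators of the embedded copies of $S$. Chebyshev's inequality gives pointwise accuracy.

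(b) Take $h=\lfloor\log_2\log_{360}k\rfloor$. Theorem 4.1(a) gives $N\ge\frac13((k-1)/(4h))^h=k^{(1-o(1))h}$. By Theorem 4.1(b), $N=k^{O(1)}$ forces $h/\rho=O(1)$. □

*Proof of Remark 4.3.* Given one of the hard models, build a text model as follows. Each step emits a uniform token from an alphabet of size $b$, so token probabilities are constant. Run the hard model once on the complete $b$-ary tree of depth $d$, and let the verifier accept the strings whose leaves passed. This verifier is random, and is then held fixed.

Take an evaluation that reads text, and simulate it on the hard model by feeding it fresh uniform tokens. Averaged over the verifier, its run on the text model can be coupled with the simulation until two siblings receive the same token. That event has probability at most $(Nd)^2/b$.

Apply the same coupling to one copy and to two independent copies of $S_\sigma$. The first two moments of the text model's $\mathrm{succ}(S_\sigma)$ then converge, as $b\to\infty$, to the hard model's value and its square. So it converges in probability to that value.

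Thus the simulation sees only outcomes, uses the same numbers of attempts and batches, and identifies $\xi$ with probability at least $2/3-o(1)$ on each of the finitely many hard models. The proof of Theorem 4.1 applies to it. Let $b\to\infty$. □

### A.3 Proofs for Section 5

*Proof of Lemma 5.2.* We use the standard analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006, Ch. 3). Fix a state $z$ and run all $m$ probes from it. Let $P_i$ be the prediction (2) for $S_i$ based on the first $i-1$ probes, and let $\Omega_i$ be the total weight after $i$ probes.

For $y\in[0,1]$, the function $x\mapsto e^{-(x-y)^2/2}$ is concave on $[0,1]$. By Jensen's inequality, $\Omega_i/\Omega_{i-1}\le e^{-(P_i-Y_i)^2/2}$. Also $\Omega_0=|\mathcal N_t|\le e^H$ and $\Omega_m\ge w(g)$ for every $g\in\mathcal N_t$. Therefore

$$\sum_{i=1}^m(P_i-Y_i)^2\le\sum_{i=1}^m\big(g(S_i)-Y_i\big)^2+2H .$$

Choose $g$ within $\delta$ of the profile of $z$. Given $z$, the variable $Y_i$ has mean $f_{S_i}(z)$ and is independent of $P_i$. Take expectations and cancel $\sum_i\mathrm{Var}(Y_i\mid z)$ from both sides:

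$$\sum_{i=1}^m\mathbb E\big[(P_i-f_{S_i}(z))^2\mid z\big]\le m\delta^2+2H .$$

Now average over $z=Z_t$. By hypothesis and Jensen's inequality, each term on the left exceeds $4\delta^2$. So $3m\delta^2\le2H$, and $m<H/\delta^2$. □

*Proof of Lemma 5.3.* Let $W^*(S)$ be the product (4) with each reading $F_{t(B)}(B)$ replaced by the true value $f_B(Z_{t(B)})$ on the same path. That path continues a fresh run, so its level-$s$ state has the law of $Z_s$. The product inequality gives

$$\mathbb E\,|W(S)-W^*(S)|\le\sum_B\mathbb E\,\big|F_{t(B)}(B)-f_B(Z_{t(B)})\big|\le e\sum_B|B|\le e|S| .$$

No independence between the readings is needed here. Given $Z_t$, the $r$ copies of $W^*(S)$ are independent, lie in $[0,1]$, and have mean $f_S(Z_t)$ by (3). Their average has expected absolute error at most $1/(2\sqrt r)$. Both claims follow. □

*Proof of Theorem 5.1.*

**The good event.** Given the past, each $\widehat a(S)$ is an average of $A$ independent, identically distributed variables in $[0,1]$. So is each average in step 4. There are at most $JdM$ audits and one report, and each concerns at most $(d+1)^k$ trees. By Hoeffding's inequality and the choice of $A$, with probability at least $1-\beta$ all these averages are within $\delta$ of their conditional means. Assume this from now on.

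**The invariant.** We prove (5) by induction on $j$, and show that the protocol does not abort. Consider an audit of a list $L$ at stage $j$ and level $t$, and a tree with $|S|\le2^j$. Its side branches have at most $2^{j-1}$ leaves, and there are none if $j=0$. The induction hypothesis and Lemma 5.3 give

$$\mathbb E\,|G(S)-f_S(Z_t)|\le e_{j-1}|S|+\delta .$$

The triangle inequality and the good event then give

$$|\widehat a(S)-\mathrm{err}_L(S)|\le e_{j-1}|S|+2\delta. \tag{8}$$

If step 3 appends $S$, then (8) gives $\mathrm{err}_L(S)>2\delta$. Lemma 5.2 holds for every list, so it applies to the one produced, whose length therefore stays below $M$. When the list becomes final, (8) gives

$$\mathrm{err}_L(S)\le2e_{j-1}|S|+6\delta\le e_j|S|$$

for all $|S|\le2^j$, because $e_j=2e_{j-1}+6\delta$. This is (5).

**The report.** If $|S|\le k$, its side branches have at most $k/2\le2^{J-1}$ leaves. Also $e_{J-1}\le6\delta\cdot2^J\le12\delta k$. By Lemma 5.3 and the good event,

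$$|\widehat{\mathrm{succ}}(S)-\mathrm{succ}(S)|\le e_{J-1}k+\delta\le13\delta k^2=\varepsilon .$$

**The cost.** Whether or not the good event holds, a reading costs at most $Mk$ attempts and a path estimate at most $1+dMk$. An audit therefore costs $O(ArdMk)$ attempts, and the whole protocol costs $O(Jd^2kM^2Ar)$. By (1), $M=\widetilde O(k^4\delta^{-4})$. Also $A=\widetilde O(k\delta^{-2})$ and $r=O(\delta^{-2})$. The total is $\widetilde O(d^2k^{10}\delta^{-12})=\widetilde O(d^2k^{34}\varepsilon^{-12})$. □

*Proof of Corollary 5.4.* (a) Add a first step that draws the question. The benchmark average for $S$ is the success probability of the tree obtained by placing one edge above the root of $S$. Apply Theorem 5.1 at depth $d+1$.

(b) Include the score in the state $Z_d$. Let each leaf carry a *mark*, which is one of the $3V$ observable indicators

$$\mathbf 1\{X=1,\ \text{score}=v\},\qquad\mathbf 1\{\text{score}<v\},\qquad\mathbf 1\{\text{score}\le v\},\qquad v=1,\dots,V.$$

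For a marked tree, let $f_S$ be the expected product of the marks. The proof of Theorem 5.1 applies to these quantities with three changes.

- In the base case of Lemma A.1, group the $m$ leaves by mark. If $m_w$ of them carry mark $w$, the bound is $\sum_w\sqrt{m_w/(2\pi)}\le\sqrt{3Vm/(2\pi)}$. The induction step is unchanged, so the shattering bound grows by a factor $3V$.
- The number of marked trees is at most $(3V(d+1))^k$.
- A probe's result $Y_i$ is the product of its marks. In (3) and (4), the mark of the heavy path's leaf replaces $1-X$.

So all marked trees can be estimated to within $\varepsilon/(kV)$ at the stated cost.

Leaf $a$ is returned, passes and has score $v$ exactly when three conditions hold: it passes with score $v$, all earlier leaves score below $v$, and all later leaves score at most $v$. The probability of this event is $f_S$ for one marking of $S$. The target is the sum of at most $kV$ such terms, so its error is at most $\varepsilon$. □
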